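\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\M}{\mathcal M}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Prob}{\mathrm{Pr}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf Linear Fits with Small Multiplicative Systematics:\\[2pt]
the $t_0$-Method is Uniformly Faithful\\[2pt] Only for Normalizations}

\bigskip
{\bf Abstract}
\end{center}

\noindent
Global fits commonly treat multiplicative uncertainties by the $t_0$-method, in which the covariance matrix is evaluated on the result of the previous fit. The method was designed for overall normalizations, with the suggestion that it might serve for other multiplicative systematics too. We settle this question for linear theories with Gaussian errors and uncorrelated statistical uncertainties. For a fixed pattern of systematics of relative size $s\to0$, we prove that the method, started from the experimental covariance matrix, gives faithful confidence intervals uniformly in the theory, the true value and the statistical errors if and only if the systematics amount to normalizations of disjoint data sets. For every other pattern there is a threshold at statistical errors $\sigma\sim s^2$. Well below it there are theories for which the coverage of $t_0$ intervals tends to zero, and theories for which every estimator loses a factor of order $s^2/\sigma$ against the precision given by the true covariance matrix. We then add one term to the $t_0$ covariance matrix, and show that this attains the optimal order $s^2/\sigma$. For a fixed number of parameters and of iterations, any undercoverage of the new method vanishes as $s$ becomes small and the coefficient of the new term large, uniformly in the number of data and of systematics.

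\tableofcontents

\section{Introduction}

Much of the data now used to determine parton distribution functions (PDFs) is limited by correlated systematic uncertainties rather than by statistics. A global fit to such data owes part of its precision to its ability to constrain the systematics themselves. Its confidence intervals can be trusted only if these constraints are real.

Most systematics are quoted as percentages, and one must decide what they are percentages of. Using the measured values leads to the d'Agostini bias~\cite{dagos}. In Ref.~\cite{t0} the NNPDF collaboration examined the alternatives for overall normalizations, and proposed the $t_0$-method: the percentages multiply the prediction $t_0$ of a previous fit, and the fit is repeated until it is self-consistent. That paper ends by suggesting that the method might become a general treatment of multiplicative systematics, and this is how it is now used~\cite{bench,nnpdf40,alphas}.

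In this paper we determine, for linear theories with Gaussian errors, when this extension is justified. The answer is algebraic. For small systematics the method is uniformly faithful exactly when their span is closed under pointwise multiplication, which happens only for normalizations. In every other case, once the statistical errors fall well below the \emph{square} of the systematics, the fit can mistake a systematic shift for a feature of the theory and then assign it a tiny uncertainty. Part of the difficulty is intrinsic, since in this regime no estimator can always achieve the precision promised by the true covariance matrix. We find the order of the unavoidable loss, and give a modified $t_0$-method which attains it and has reliable coverage.

Iterated covariance matrices were used for lifetime averages in Ref.~\cite{LMS}, and their bias was studied numerically in Ref.~\cite{Lista}. In statistics a self-consistent fit is a quasi-likelihood estimator~\cite{Wedd,LZ}. The standard theory of such iterations (see e.g.\ Ref.~\cite{JLW}) concerns many independent blocks of data, and does not cover a fixed set of systematics with ever smaller statistical errors. The failure we find has relatives elsewhere: Hessian intervals fail near points where a parameter is not identified~\cite{Dufour}, linearizing at an estimate gives spurious information in Kalman filters~\cite{HMR}, and noisy simulated templates cause undercoverage in high-statistics fits~\cite{ABBB}. The term we add is of the kind used in second-order and posterior linearization filters~\cite{Jaz,GSMS} and in measurement underweighting~\cite{ZDB}. The contributions of this paper are the classification, the lower bound for all estimators, and the uniform guarantees.

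The paper is organized as follows. In Sect.~2 we define two criteria for a fitting method and state the classification. In Sect.~3 we prove that the $t_0$-method works whenever a certain cross-variance is small, as it is for normalizations. In Sect.~4 we show how it fails for all other systematics, and in Sect.~5 we derive a limit on every method. In Sect.~6 we construct the modified method. Sect.~7 discusses what these results do and do not imply for PDF fits, which are nonlinear. We have made no attempt to optimize the constants or the dependence on the number of parameters.

\section{Fits with Multiplicative Systematics}

\subsection{The Hessian method}

Consider $n$ measurements $m$ of true values $t$, affected by $r$ multiplicative systematics:
\be\label{model}
m=t\,(1+\beta\lambda)+\epsilon,\qquad \lambda\sim N(0,I_r),\quad \epsilon\sim N(0,C).
\ee
Products of vectors are taken entry by entry. The $n\times r$ matrix $\beta$ and the positive diagonal matrix $C$ are known, and $\lambda$ and $\epsilon$ are independent. We write $S=\beta\beta^T$ and $s=\max_i\sqrt{S_{ii}}$, and define
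\be
V(y)=C+S\circ yy^T ,
\ee
where $\circ$ is the entrywise product of matrices. The total error $\xi=m-t$ is then Gaussian, with mean zero and covariance $V=V(t)$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. By the Schur product theorem this order is preserved by entrywise multiplication with a positive semidefinite matrix.

A \emph{theory} is an affine subspace $\M\subset\RR^n$ of dimension $p\ge1$, known to contain $t$. Let $\T$ be its direction space, with a basis given by the columns of $A$. An \emph{observable} is a linear function $v^Tt$ which is not constant on $\M$.

For a positive definite matrix $W$ put $\|x\|_W^2=x^TW^{-1}x$. Minimizing $\chi^2=\|m-y\|_W^2$ over $y\in\M$ gives the fit and its Hessian covariance,
\be\label{fit}
f(W)=t+\Pi(W)W^{-1}\xi,\qquad \Pi(W)=A(A^TW^{-1}A)^{-1}A^T .
\ee
Thus $f(W)-t$ is the orthogonal projection of $\xi$ on $\T$ in the norm $\|\cdot\|_W$. Monte Carlo replicas generated and fitted with $W$ also have covariance $\Pi(W)$. The Gauss--Markov theorem states that
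\be\label{GM}
v^T\Pi(W)v=\min\{u^TWu:\ A^Tu=A^Tv\}.
\ee
It follows that $\Pi$ preserves order, that $\Pi(cW)=c\,\Pi(W)$, and that $\Pi(W)\preceq W$. By the Cauchy--Schwarz inequality it also gives
\be\label{CS}
hh^T\preceq\|h\|_W^2\,\Pi(W)\qquad\hbox{for } h\in\T .
\ee
If $W\succeq V$ does not depend on the data, $f(W)$ is Gaussian and unbiased, with covariance at most $\Pi(W)$.

\subsection{Two criteria}

The \emph{ideal fit} is $t^*=f(V)$. Its covariance is $P^*=\Pi(V)$, and its error on an observable is $\sigma_v^*=(v^TP^*v)^{1/2}$. It cannot be computed, because $V$ depends on $t$. The $t_0$-method imitates it by iterating
\be\label{iter}
t_0\mapsto f(V(t_0)).
\ee
If this converges to $\hat t$, the quoted error is $\hat\sigma_v=(v^T\Pi(V(\hat t))v)^{1/2}$.

Our first criterion concerns the quoted error. We call the method \emph{faithful} along a sequence of problems if the iteration converges with probability tending to one, and the pull $v^T(\hat t-t)/\hat\sigma_v$ converges in law to $N(0,1)$.

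The second concerns the actual precision. An estimator $\psi(m)$ of $v^Tt$ has \emph{loss at most $k$} at $t$ if
\be\label{loss}
\Prob_t\big(|\psi-v^Tt|\le k\,\sigma^*_v\big)\ge 2/3 .
\ee
The ideal fit meets this condition with $k=1$.

\subsection{The classification}

A \emph{pattern} is a fixed $n\times r$ matrix $B$ of rank $r\ge1$ whose longest row has unit length. We take $\beta=sB$, and denote the column space of $B$ by $\B$. The pattern is of \emph{normalization type} if $\B$ is spanned by the indicator vectors of disjoint sets of data points. Each set then has its own normalization, and these may have any nonsingular covariance matrix. Sets consisting of one point are allowed.

A pattern is of normalization type if and only if $\B$ is closed under products. One direction is clear. For the other, take a generic $b\in\B$, so that $b_i=b_j$ or $b_i=0$ only if the same holds throughout $\B$. Polynomials in $b$ without constant term give the indicators of its nonzero level sets, and these span $\B$.

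\begin{theorem}\label{main}
Fix a pattern $B$, and start the iteration from $t_0=m$. The following are equivalent.
\begin{itemize}
\item[(a)] $B$ is of normalization type.
\item[(b)] The $t_0$-method is faithful along every sequence with $s\to0$, however $C$, $\M$, $t$ and $v$ vary.
\item[(c)] There is a constant $k$ such that, for all small $s$ and all $C$, $\M$ and $v$, some estimator has loss at most $k$ at every $t\in\M$.
\end{itemize}
Suppose that these fail. Let $C=\sigma^2C_0$ with $C_0$ fixed, and restrict $t$ to a fixed nonempty bounded open set $\Omega\subset\RR^n$.
\begin{itemize}
\item[(d)] If $s\to0$ and $s^2/\sigma\to0$, the method is faithful, however $\M$, $t$ and $v$ vary.
\item[(e)] If $s\to0$ and $s^2/\sigma\to\infty$, there are a one-parameter theory and a true value for which the modulus of the pull tends to infinity in probability.
\item[(f)] For small $s$ and $\sigma\le s^2$, the least loss that can be guaranteed for all $\M$, $v$ and $t\in\M\cap\Omega$ lies between two positive constant multiples of $s^2/\sigma$. The constants depend only on $B$, $C_0$ and $\Omega$.
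\end{itemize}
\end{theorem}

The proof occupies the next four sections.

\section{Normalization Uncertainties}

The variance of a product of independent quantities contains the product of their variances, a term discussed in Sect.~2.3 of Ref.~\cite{t0}. Here its analogue is $S\circ P^*$. We measure its size by the least $\delta\ge0$ such that
\be\label{delta}
S\circ P^*\preceq\delta^2\,V .
\ee
We will show that the $t_0$-method reproduces the ideal fit when $\delta$ is small, with bounds independent of $n$ and $r$. This independence matters, because the d'Agostini bias grows with $n$.

\subsection{Stability of a fit}

The covariance matrices to be compared will differ by elements of
\[
\E=\{S\circ M:\ M \hbox{ symmetric, with range in the linear span of }\M\},
\]
a space of dimension $q\le(p+1)(p+2)/2$. Let $|X|_W$ denote the operator norm of $W^{-1/2}XW^{-1/2}$.

\begin{lemma}\label{stab}
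There is an absolute constant $c_0\ge1$ with the following property. Let $W\succeq V$ be nonrandom, let $0<\gamma<1$, and put
\be\label{R}
R=R(\gamma)=c_0\big(p+\sqrt{\log(1/\gamma)}\big).
\ee
With probability at least $1-\gamma$, we have $\|f(W)-t\|_W\le R$ and
\[
\|f(W+X)-f(W+X')\|_W\le R\,|X-X'|_W
\]
simultaneously for all $X,X'\in\E$ with $|X|_W,|X'|_W\le1/4$.
\end{lemma}

\begin{proof}
Change coordinates so that $W=I$ and $A^TA=I$. The covariance of $\xi$ is then at most $I$, and the first bound is the usual tail bound for the $p$-dimensional Gaussian vector $A^T\xi$.

Next, $f(I+X)-t=AH(X)\xi$, where $H=\Gamma A^TK$, $K=(I+X)^{-1}$ and $\Gamma=(A^TKA)^{-1}$. For $|X|\le1/4$ both $K$ and $\Gamma$ have norm at most $4/3$. Their derivatives in a direction $Y$ are $-KYK$ and $\Gamma A^TKYKA\Gamma$. Hence the first two derivatives of $H$ are bounded in operator norm by absolute constants. Consider the centred Gaussian process
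\[
G(a,X,Y)=a^T\,DH(X)[Y]\,\xi
\]
on the unit ball of $\RR^p\times\E\times\E$ with the norm $\max(|a|,4|X|,|Y|)$. It vanishes at the origin. The standard deviation of an increment is at most an absolute constant times the distance in this norm.

We now use Dudley's inequality (Ref.~\cite{Ver}, Theorem 8.1.6). For such a process, with probability at least $1-2e^{-u^2}$, the largest increment is at most an absolute constant times $\int_0^\infty\sqrt{\log \mathcal N(x)}\,dx+u\,\mathrm{diam}$. Here $\mathcal N(x)$ is the number of balls of radius $x$ needed to cover the index set. In our case $\mathcal N(x)\le(3/x)^{p+2q}$ for $x<1$, $\mathcal N(x)=1$ for $x\ge1$, and $p+2q\le9p^2$. Thus $\sup|G|\le R$ with probability at least $1-\gamma/2$, for suitable $c_0$. Integrating the derivative along the segment from $X$ to $X'$ proves the second bound.
\end{proof}

\subsection{Convergence of the iteration}

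\begin{theorem}\label{conv}
Let $R=R(\gamma)$, and suppose that $\delta R\le1/20$. With probability at least $1-\gamma$, the map (\ref{iter}) is a contraction of
\[
\D=\{y\in\M:\ \delta\,\|y-t\|_V\le1/10\}
\]
into itself, with ratio at most $3\delta R$, and its fixed point satisfies
\be\label{close}
|v^T(\hat t-t^*)|\le3\delta R^2\,\sigma_v^*,\qquad
\big|\hat\sigma_v^2/\sigma_v^{*2}-1\big|\le3\delta R
\ee
for every observable.
\end{theorem}

\begin{proof}
Put $N_y(u)=(u^TV(y)u)^{1/2}$. This is the Euclidean length of the vector $(C^{1/2}u,\ \beta^T(yu))$. With $h=y-y'$, the triangle inequality gives
\be\label{tri}
|N_y(u)-N_{y'}(u)|^2\le u^T(S\circ hh^T)u .
\ee
For $y,y'\in\M$, Eqs.~(\ref{CS}) and (\ref{delta}) bound the right-hand side by $\delta^2\|h\|_V^2N_t(u)^2$. On $\D$ we therefore have $N_y\le1.1\,N_t$, and so
\be\label{lip}
|V(y)-V(y')|_V\le2.2\,\delta\,\|y-y'\|_V .
\ee
In particular $|V(y)-V|_V\le1/4$ on $\D$.

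Apply Lemma~\ref{stab} with $W=V$. For $y\in\D$ it gives $\|f(V(y))-t\|_V\le5R/4$, so $\D$ is mapped into itself. Together with Eq.~(\ref{lip}) it gives the contraction ratio. At the fixed point Eq.~(\ref{lip}) yields $|V(\hat t)-V|_V\le3\delta R$. The first bound in Eq.~(\ref{close}) now follows from the lemma and Eq.~(\ref{CS}), and the second from Eq.~(\ref{GM}).
\end{proof}

For independent normalizations of disjoint data sets, $S\circ S\preceq s^2S$. Since also $S\circ C\preceq s^2C$, we find $S\circ P^*\preceq S\circ V\preceq s^2V$, and thus $\delta\le s$. This holds for any number of experiments and any statistical errors. Theorem~\ref{conv} therefore justifies the method in the setting for which it was designed, when $s$ is small in terms of $p$ and the starting value lies in $\D$.

\subsection{Fixed patterns}\label{patterns}

Let $\Delta$ be the least number with $S\circ V\preceq\Delta^2V$, so that $\delta\le\Delta$. Suppose that $n$ is fixed and $\Delta\to0$. We have $\xi\xi^T\preceq\|\xi\|_V^2V$ and $\|\xi\|_V^2\sim\chi_n^2$, so Eq.~(\ref{tri}) shows that $|V(m)-V|_V\to0$ in probability. Since $f(V(m))-t$ is a projection of $\xi$, its norm $\|\cdot\|_V$ is bounded in probability. The first iterate from $t_0=m$ thus lies in $\D$ with probability tending to one. Theorem~\ref{conv} with $\gamma=\Delta$ now shows that the method is faithful, and also that $v^T(\hat t-t)/\sigma_v^*$ tends in law to $N(0,1)$.

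If $B$ is of normalization type, the range of $BB^T\circ BB^T$, which is spanned by products of columns of $B$, lies in $\B$. Hence $S\circ S\preceq c\,s^2S$ with $c$ depending only on $B$, and $\Delta=O(s)$ uniformly in $C$ and $t$. This proves that (a) implies (b). Since the sequence was arbitrary and a one-sigma interval has probability greater than $2/3$, it also proves (c) with $k=1$.

For a general pattern, bounding an eigenvalue by a trace gives
\be\label{Delta}
\Delta^2\le s^2+\sum_{i=1}^n\frac{S_{ii}^2\,t_i^2}{C_{ii}} .
\ee
In the setting of (d) this is $O(s^2+s^4/\sigma^2)$, which proves (d).

\section{Spurious Constraints}

\subsection{One systematic}\label{line}

Consider first a straight line $c+ax$, fitted to $n$ equally spaced points $x_i$ with mean zero and mean square one. Let $C=\sigma^2I$, and let there be a single systematic tilt $\beta=\bar s\,x$. We take the truth to be flat, $t=1$, so that $m=1+\mu x+\epsilon$ with $\mu=\bar s\lambda$.

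Let $q_0,q_1,q_2$ be the coefficients of $m$ along the orthogonal vectors $1$, $x$ and $x^2-1$. The statistical error of $q_2$ is $\omega=\sigma/(\nu\sqrt n)$, where $\nu^2\to4/5$ is the mean square of $x^2-1$. For $t_0=c'+a'x$, the $\chi^2$ is the minimum over a nuisance parameter $h$ of
\[
\frac n{\sigma^2}\Big[(q_0-c-ha')^2+(q_1-a-hc')^2\Big]
+\frac{(q_2-ha')^2}{\omega^2}+\frac{h^2}{\bar s^2}+\chi^2_\perp ,
\]
where $\chi_\perp^2\sim\chi^2_{n-3}$ does not involve the parameters. One iteration thus gives
\be\label{lineiter}
c=q_0-ha',\qquad a=q_1-hc',\qquad h=\frac{\bar s^2a'q_2}{\omega^2+\bar s^2a'^2},
\ee
and the quoted variance of the slope is
\be\label{lineerr}
\hat\sigma_a^2=\frac{\sigma^2}{n}+\frac{c'^2\,\bar s^2\omega^2}{\omega^2+\bar s^2a'^2}.
\ee

The ideal fit has $a'=0$ and variance $\sigma^2/n+\bar s^2$, as it should, since a slope cannot be told apart from a tilt. Now let $n\to\infty$ with $\sigma$, $\bar s$ and $\lambda\ne0$ fixed. Starting from $t_0=0$, as in Ref.~\cite{t0}, the first iterate is $(q_0,q_1)=(1,\mu)+O_P(n^{-1/2})$. On a fixed neighbourhood of $(1,\mu)$ both $h$ and $\partial h/\partial a'$ are $O_P(n^{-1/2})$. The iteration therefore converges rapidly, to a point $(1,\mu)+O_P(n^{-1/2})$, and the pull is
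\be\label{pull}
\frac{\hat a}{\hat\sigma_a}=\frac{\sqrt n}{\sigma}\,
\frac{\nu\,\mu|\mu|}{\sqrt{1+\nu^2\mu^2}}\,\big(1+o_P(1)\big).
\ee
A slope which does not exist is found with a significance growing like $\sqrt n$. The fit quality gives no warning, since the minimum $\chi^2$ is $\chi_\perp^2+o_P(1)$.

For example, take $n=100$, $\sigma=4.5\%$ and $\bar s=20\%$, with a one-sigma tilt and $\epsilon=0$. The ideal fit gives $a=0.20\pm0.20$. The self-consistent $t_0$ fit gives $a=0.200\pm0.025$.

The reason is simple. The first fit absorbs the tilt into the slope. Acting on a sloping $t_0$, a further tilt would produce curvature. The data show no curvature, so the next fit concludes that the tilt has been measured to be zero.

It does not help here to generate replicas by rescaling the data, as in Ref.~\cite{t0}. They have covariance $C+S\circ C+S\circ mm^T$. The fitted slope is $u^Tm$, where $u$ is a quadratic in $x$ with coefficients $O_P(1/n)$, so the first two terms contribute a variance $O_P(1/n)$. So does the third, because $\bar s\,|u^T(x\hat t)|\le\hat\sigma_a$ and $u^T(x(m-\hat t))=O_P(n^{-1/2})$.

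\subsection{More general systematics}

The same failure occurs for every pattern which is not of normalization type. Fix $C_0$ and a true value with nonzero entries. By rescaling the data points we may take $t=1$. By polarization there is a unit vector $e\in\RR^r$ such that $d=Be$ satisfies $d^2\notin\B$. For a fixed real $\tau$ consider the theory
\be\label{oneparam}
t(\theta)=1+s\theta\,(d+s\tau d^2),
\ee
with true parameter $\theta=0$. A unit change of $\theta$ is as large as a one-sigma systematic shift.

In this subsection $\langle x,y\rangle=x^TC_0^{-1}y$, with norm $\|\cdot\|$, and $Q$ is the orthogonal projection on the complement of $\B$. We put $b=B\lambda$ and
\[
\zeta=\langle Qd^2,Q(db)\rangle/\|Qd^2\|^2 .
\]
This linear form in $\lambda$ equals one at $\lambda=e$, so it is a centred Gaussian variable of variance at least one.

\begin{theorem}\label{fail}
Let $C=\sigma^2C_0$, $s\to0$ and $\eta=\sigma/s^2\to0$. With probability tending to one, the iteration for the theory (\ref{oneparam}), started from $t_0=m$ or from $t_0=0$, converges. Its result satisfies
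\be\label{limit}
\hat\theta\to(\zeta+\tau)\,\mathbf 1\{|\zeta|>|\tau|\}
\ee
in probability, while its quoted error is $O_P(\eta)$. If $\tau\ne0$, the ideal error is $O(\eta)$.
\end{theorem}

\begin{proof}
Write $\epsilon=\sigma z$, and hold $\lambda$ and $z$ fixed. Let $t_0=1+sa$, with the vector $a$ bounded. Put $F=\mathrm{diag}(t_0)B$ and $F^*=F^TC_0^{-1}$, and let $Q_a$ be the projection on the complement of the range of $F$. Inverting $V(t_0)$ separately on this range and on its complement gives
\[
\sigma^2\,x^TV(t_0)^{-1}x=\|Q_ax\|^2+s^2\eta^2\langle x,Kx\rangle,
\]
where $K=F(s^2\eta^2+F^*F)^{-1}(F^*F)^{-1}F^*$. Both $Q_a$ and $K$ are smooth in $(a,s,\eta)$ near $s=\eta=0$.

The residual is $m-t(\theta)=sx$, with $x=b-\theta d-s\tau\theta d^2+s\eta z$. For $y\in\B$ we have $Q_a(t_0y)=0$, and thus $Q_ay=-sQ_a(ay)$. It follows that
\be\label{scaled}
\eta^2\chi^2(\theta)=\big\|Q_a\big[a(b-\theta d)+\tau\theta d^2-\eta z\big]\big\|^2+\eta^2\langle x,Kx\rangle .
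\ee
This is a quadratic in $\theta$ with smooth coefficients. At $s=\eta=0$ it becomes $\|Q[ab-\theta(ad-\tau d^2)]\|^2$.

If $t_0=t(\theta_0)$ then $a\to\theta_0d$. The iteration map therefore converges to
\be\label{mob}
g(\theta_0)=\frac{\zeta\,\theta_0}{\theta_0-\tau},
\ee
together with its derivative, uniformly on compact sets not containing $\tau$. On such sets the quoted error is $\eta\,(1+o(1))/(|\theta_0-\tau|\,\|Qd^2\|)$. Taking $\theta_0=0$ gives the claim about the ideal error.

Almost surely $\zeta\ne0$ and $|\zeta|\ne|\tau|$. For $\tau=0$, $g$ is the constant $\zeta$. For $\tau\neq0$ it is a M\"obius map with fixed points $0$ and $\zeta+\tau$, where its derivatives are $-\zeta/\tau$ and $-\tau/\zeta$. The attracting fixed point is thus the right-hand side of Eq.~(\ref{limit}), and it attracts every orbit on the projective line except the other fixed point.

It remains to check the start. From $t_0=0$ and from $t_0=m$ the first iterate tends respectively to
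\[
\theta_1=\frac{\langle d,b\rangle}{\|d\|^2},\qquad
\theta_1=\frac{\langle Qb^2,Q(bd-\tau d^2)\rangle}{\|Q(bd-\tau d^2)\|^2}.
\]
These are rational functions of $\lambda$. On the line $\lambda=\ell e$, where $\zeta=\ell$, they equal $\ell$ and $\ell^2/(\ell-\tau)$. So for $\tau\ne0$, $\theta_1$ is not identically equal to either fixed point. By induction each $\theta_j=g^{j-1}(\theta_1)$ is rational in $\lambda$, with $\theta_j/\ell\to1$ as $\ell\to\infty$ on this line, so none is identically $\tau$.

A nonzero rational function vanishes only on a null set. Almost surely, then, the limiting orbit avoids $\tau$. After finitely many steps it enters the interior of a compact interval, centred on the attracting fixed point, on which $|g'|<1$. For small $s$ and $\eta$ the actual orbit enters this interval too, and the actual map is a contraction of it. Its fixed point tends to that of $g$, which differs from $\tau$. This proves both remaining claims.
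\end{proof}

For $\tau=0$ the pull diverges. This proves (e), and shows that (b) fails whenever (a) does.

For $\tau\ne0$ the ideal fit finds $\theta$ with vanishing error, but the limiting law (\ref{limit}) has mean $\tau\,\Prob(|\zeta|>|\tau|)$. In this sense the $t_0$-method has a bias of first order in the systematic. For a single systematic, the expressions above for $V^{-1}$ and the ideal error give $\delta\to1/|\tau|$. The probability of a wrong result then tends to that of a Gaussian fluctuation beyond $1/\delta$ standard deviations. A restriction of the form $\delta\sqrt{\log(1/\gamma)}\le\hbox{const}$ in Theorem~\ref{conv} is therefore necessary.

\section{A Limit on Every Method}

One might hope that a likelihood fit, or some other estimator, would recover the ideal precision. The straight line shows why this cannot be so. If the true line is $1+ax$ with $a\ne0$, the ideal error Eq.~(\ref{lineerr}) tends to zero as $n\to\infty$. Yet the noiseless data $(1+ax)(1+\mu x)$ are unchanged when $a$ and $\mu$ are exchanged. This ambiguity between two factors is familiar from blind deconvolution. We now show that it can arise for every pattern which is not of normalization type.

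\begin{theorem}\label{nogo}
Let $B$ not be of normalization type. Fix $C_0$ and a vector $t^\circ$ with nonzero entries. There is $c_1>0$ such that, for each small $s$, there are a theory and an observable with the following property. For every $\sigma>0$, with $C=\sigma^2C_0$, every estimator violates Eq.~(\ref{loss}) with $k=c_1s^2/\sigma$ at some $t\in\M$ with $|t-t^\circ|\le s/c_1$.
\end{theorem}

\begin{proof}
Rescale so that $t^\circ=1$. Orthogonality is now Euclidean. Since $\B$ is not closed under products, there is $w\perp\B$ for which the symmetric matrix $B^T\mathrm{diag}(w)B$ is nonzero. Rescale $w$ so that this matrix has a unit eigenvector $e$ with eigenvalue one. With $d=Be$ and $\ell=e^T\lambda$, we have
\[
w^T(d\,B\lambda)=\ell,\qquad w^Td^2=1 .
\]
Let $\U$ be the orthogonal complement of $\B+\RR w$, and take the theory
\be
t=1+s\theta d+s^{3/2}\phi,\qquad \theta\in\RR,\quad\phi\in\U .
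\ee
The observable is $\theta$, up to a known additive constant. We draw $\theta$ and $\phi$ from standard Gaussian distributions, independently of each other and of the errors.

We first bound the accuracy of any estimator. The noiseless data $y=t(1+sB\lambda)$ satisfy
\[
y-1=sB(\theta e+\lambda)+s^{3/2}\phi+s^2\theta\,d\,B\lambda+s^{5/2}\phi\,B\lambda .
\]
Let $B^+=(B^TB)^{-1}B^T$. Knowing $y$ is equivalent to knowing
\[
F_s=\big(s^{-1}B^+(y-1),\ \ s^{-2}w^T(y-1),\ \ s^{-3/2}\,\mathrm{pr}_{\U}(y-1)\big).
\]
This is a quadratic map of $(\theta,\lambda,\phi)\in\RR^n$ into $\RR^n$. As $s\to0$ its coefficients converge to those of
\[
F_0=(\theta e+\lambda,\ \theta\ell,\ \phi).
\]
The Jacobian of $F_0$ vanishes only on the hyperplane $\theta=\ell$. Consequently the image of any integrable density under $F_s$ converges in total variation to its image under $F_0$. Indeed, for a continuous density supported in a small ball away from the hyperplane, this follows from the inverse function theorem and a change of variables, and such densities span a dense subspace of $L^1$.

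Let $\pi_s^\pm$ be the images under $F_s$ of the Gaussian law restricted to the half-spaces $\pm(\theta-\ell)>0$. Exchanging $\theta$ and $\ell$ preserves both this law and $F_0$. Hence $\pi_0^+=\pi_0^-$, and $\|\pi_s^+-\pi_s^-\|\to0$. No rule based on $y$ and on independent noise can then guess the sign of $\theta-\ell$ with probability greater than $\frac12+o(1)$, uniformly in the rule.

Given an estimator $\hat\theta(m)$, use as a guess the sign of $2\hat\theta-s^{-1}e^TB^+(y-1)$. The subtracted term is $\theta+\ell+o_P(1)$. Outside an event of vanishing probability, the guess is right whenever $|\hat\theta-\theta|\le0.02$ and $|\theta-\ell|>0.06$. Since $\Prob(|\theta-\ell|\le0.06)<0.04$, we obtain
\be\label{half}
\Prob\big(|\hat\theta-\theta|\le0.02\big)\le0.55
\ee
for small $s$, for all $\sigma$ and all estimators.

We next bound the ideal error. Choose a compact set $\mathcal K$ of values $(\theta,\phi)$ with $\theta\ne0$, having probability at least $0.9$. Let $\tilde w$ be the projection of $w$ on the orthogonal complement of $\U+t\B$. Uniformly on $\mathcal K$ we have $\tilde w=w+O(s)$. From $\tilde w^T(td)=0$ it follows that
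\[
\tilde w^Td=-s\theta\,\tilde w^Td^2-s^{3/2}\,\tilde w^T(\phi d)=-s\,(\theta+O(\sqrt s)).
\]
The vector $u=\tilde w/(s\,\tilde w^Td)$ is admissible in Eq.~(\ref{GM}) for the observable $\theta$. It is orthogonal to $t\B$, so $u^TVu=u^TCu$. Thus $\sigma^*_v\le c_2\,\sigma/s^2$ on $\mathcal K$, for a constant $c_2$.

Take $c_1\le0.02/c_2$, small enough that $|t-t^\circ|\le s/c_1$ on $\mathcal K$. If Eq.~(\ref{loss}) held throughout $\mathcal K$ with $k=c_1s^2/\sigma$, the probability in Eq.~(\ref{half}) would be at least $0.9\times\frac23=0.6$. This is a contradiction.
\end{proof}

Since $\sigma$ is arbitrary, (c) fails whenever (a) does. Choosing $t^\circ\in\Omega$ gives the lower bound in (f).

\section{Faithful Fitting}

\subsection{Restoring the cross-variance}

The spurious constraint arises because $t_0$ is treated as exact. If the previous fit has covariance $P$, the average of the $t_0$ covariance matrix over its replicas is $C+S\circ(t_0t_0^T+P)$. This includes the cross-variance term. We give the term a weight $L$, so that it dominates the fluctuations of $t_0t_0^T$.

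Define $\kappa(y)=1+\sum_iS_{ii}y_i^2/C_{ii}$. Bounding an eigenvalue by a trace shows that $V(y)\preceq\kappa(y)C$. We start from the fit which ignores the systematics, with a generous covariance,
\[
t_1=f(C),\qquad P_1=\kappa(t_1)\,\Pi(C),
\]
and then iterate
\be\label{new}
W_j=C+S\circ\big(t_jt_j^T+L\,P_j\big),\qquad t_{j+1}=f(W_j),\qquad P_{j+1}=\Pi(W_j).
\ee
The result is $t_J$, with quoted covariance $P_J$, where $J\ge2$ is fixed in advance. Each step is an ordinary fit with a fixed covariance matrix. For $L=0$ we recover the $t_0$-method.

To analyse the method we compare it with a nonrandom sequence. With $\kappa=\kappa(t)$, let
\be\label{bar}
\bar W_0=\kappa C,\qquad \bar P_{j}=\Pi(\bar W_{j-1}),\qquad \bar W_j=V+L\,S\circ\bar P_j\quad(j\ge1).
\ee
Every $\bar W_j\succeq V$. Hence $\bar t_{j}=f(\bar W_{j-1})$ is Gaussian and exactly unbiased, with covariance at most $\bar P_j$.

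\subsection{Coverage and precision}

\begin{theorem}\label{repair}
Let $0<\gamma<1$ and $R=R(\gamma/J)$, and suppose that
\[
\rho=R\,(s+JL^{-1/2})\le1/30 .
\]
\begin{itemize}
\item[(i)] With probability at least $1-\gamma$, we have $e^{-6\rho}\bar P_J\preceq P_J\preceq e^{6\rho}\bar P_J$, and
$|v^T(t_J-\bar t_J)|\le8\rho R\,(v^T\bar P_Jv)^{1/2}$ for every $v$.
\item[(ii)] For every observable and every $z>0$, with $Z\sim N(0,1)$,
\[
\Prob\Big(|v^T(t_J-t)|\le z\,(v^TP_Jv)^{1/2}\Big)\ge\Prob(|Z|\le z)-8\rho R-\gamma .
\]
\item[(iii)] If $Ls^2\le1/2$, then $\bar P_J\preceq(1+2Ls^2\kappa)\,P^*$.
\item[(iv)] If $L\delta^2\le1/2$, then $\bar P_J\preceq\big(1+2L\delta^2+(L\delta^2)^{J-1}\kappa\big)\,P^*$.
\end{itemize}
\end{theorem}

The bound (ii) depends on the problem only through $p$ and $s$. It holds for any number of data, any number and shape of systematics, any true value, and arbitrarily small statistical errors.

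\begin{proof}
Apply Lemma~\ref{stab} to $\bar W_0,\dots,\bar W_{J-1}$. Its conclusions hold for all of them with probability at least $1-\gamma$, and we work on this event. Put $W_0=\kappa(t_1)C$, and let $d_j$ be the least number with
\[
e^{-d_j}\bar W_j\preceq W_j\preceq e^{d_j}\bar W_j .
\]
We show by induction that $d_j\le3sR+6jR/\sqrt L$ for $j<J$. In particular $d_j\le6\rho\le1/5$.

Rescaling the covariance matrix does not change a fit, so $t_1=\bar t_1$ and $\|t_1-t\|_C\le\sqrt\kappa\,R$. By the triangle inequality
\[
\big|\sqrt{\kappa(t_1)}-\sqrt\kappa\big|\le s\,\|t_1-t\|_C\le sR\sqrt\kappa ,
\]
and hence $d_0\le3sR$.

Assume the bound on $d_{j-1}$. Then $|W_{j-1}-\bar W_{j-1}|_{\bar W_{j-1}}\le1.2\,d_{j-1}\le1/4$. For $j\ge2$ this difference lies in $\E$, so the lemma gives
\be\label{step}
\|t_j-\bar t_j\|_{\bar W_{j-1}}\le1.2\,R\,d_{j-1}.
\ee
For $j=1$ this is trivial. Thus $h=t_j-t$ has norm at most $2R$, and Eq.~(\ref{CS}) gives $hh^T\preceq4R^2\bar P_j$. With $\alpha=3R/\sqrt L\le1/10$ we find
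\be\label{key}
\pm\big(t_jt_j^T-tt^T\big)\preceq\alpha\,tt^T+(1+\alpha^{-1})\,hh^T\preceq\alpha\,\big(tt^T+L\bar P_j\big).
\ee
Moreover $P_j$ lies between $e^{-d_{j-1}}\bar P_j$ and $e^{d_{j-1}}\bar P_j$. Therefore $t_jt_j^T+LP_j$ lies between $(1-\alpha)e^{-d_{j-1}}$ and $(1+\alpha)e^{d_{j-1}}$ times $tt^T+L\bar P_j$. Taking the entrywise product with $S$ and adding $C$ gives $d_j\le d_{j-1}+2\alpha$, which completes the induction. Statement (i) follows from $d_{J-1}\le6\rho$, Eq.~(\ref{step}) with $j=J$, and Eq.~(\ref{CS}).

By (i), and since $v^T\bar t_J$ has variance at most $v^T\bar P_Jv$, the probability in (ii) is at least
\[
\Prob\big(|Z|\le e^{-3\rho}z-8\rho R\big)-\gamma .
\]
The densities of $|Z|$ and of $\log|Z|$ are at most $0.8$ and $0.5$. The shift and the rescaling of $z$ thus cost at most $6.4\rho R+1.5\rho\le8\rho R$, which proves (ii).

For (iii), suppose that $\bar W_{j-1}\preceq2\kappa C$, as is true for $j=1$. Then $S\circ\bar P_j\preceq2\kappa s^2C$, so $\bar W_j\preceq V+2Ls^2\kappa\,C\preceq2\kappa C$. Hence $\bar W_j\preceq(1+2Ls^2\kappa)V$ for all $j\ge1$, and we apply $\Pi$.

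For (iv), note that $\bar P_1\preceq\kappa P^*$. If $\bar P_j\preceq kP^*$, Eq.~(\ref{delta}) gives $\bar W_j\preceq(1+L\delta^2k)V$, and so $\bar P_{j+1}\preceq(1+L\delta^2k)P^*$. Summing the geometric series proves the claim.
\end{proof}

We can now finish the proof of Theorem~\ref{main}. For a fixed pattern we have $p\le n$. Take $J=2$, $\gamma=0.01$, and a constant $L$ so large that $\rho\le1/30$ for small $s$. By (i) and (iii), the estimator $v^Tt_2$ has loss at most $(1+8\rho R)(1+2Ls^2\kappa)^{1/2}$. On $\Omega$ we have $\kappa=1+O(s^2/\sigma^2)$, so for $\sigma\le s^2$ this is $O(s^2/\sigma)$. This is the upper bound in (f). \qed

\medskip
Thus in the worst case the new method loses no more, up to a constant, than every method must. Statement (iv) shows that it costs almost nothing when $L\delta^2$ is small, since the quoted covariance then comes close to the ideal one after a number of steps logarithmic in $\kappa$. The three regimes are summarized in Table~\ref{summary}.

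\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
systematics & $t_0$-method & least guaranteed loss\\
\hline
normalization type, any $C$ & faithful & at most $1$\\
other, $\sigma\gg s^2$ & faithful & at most $1$\\
other, $\sigma\ll s^2$ & coverage can tend to $0$ & order $s^2/\sigma$, attained by Eq.~(\ref{new})\\
\hline
\end{tabular}
\caption{\small Worst-case behaviour over linear theories for a fixed pattern as $s\to0$, in the setting of Theorem~\ref{main}.}\label{summary}
\end{table}

\section{Implications for PDF Determination}

By Eq.~(\ref{Delta}), the quantity to watch is the square of the relative systematic divided by the relative statistical error, added in quadrature over the points. With the average uncertainties in Tables~2 and 3 of Ref.~\cite{t0}, and all correlated systematics other than normalizations taken as multiplicative, this ratio is about $0.01$ per point for NMC and BCDMS. For the CDF jet data it is about $1$ per point. It grows whenever statistics improve faster than the square of the systematics.

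A large ratio permits the failure but does not imply it. In our examples the theory must also be able to imitate a systematic closely. We do not claim that any published PDF set is affected, and the closure tests of Ref.~\cite{alphas} with a fixed covariance matrix show no underestimate of the uncertainty on $\alpha_s$. A test aimed at the present effect should generate data by Eq.~(\ref{model}) and determine $t_0$ afresh from each synthetic data set. Holding $t_0$ at the true value removes the effect by construction.

Equation~(\ref{new}) needs only the covariance of the predictions from the previous fit, which a replica ensemble already provides. Our constants are too crude to select $L$ for a realistic fit, and our theorems do not cover nonlinear theories or positivity constraints. As an illustration only, in the numerical example of Sect.~\ref{line} the choice $L=4$, $J=2$ changes $a=0.200\pm0.025$ into $a=0.20\pm0.20$, in agreement with the ideal fit.

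\section{Conclusions}

We have determined how far the $t_0$-method extends, for linear theories with small Gaussian multiplicative systematics and uncorrelated statistical errors. It is uniformly faithful for normalizations, because a product of two normalization shifts is again a normalization shift. No other pattern has this property. For all the others, statistical errors well below the square of the systematics can reduce the coverage to zero. In that regime even the true covariance matrix can overstate the attainable precision, by a factor of order $s^2/\sigma$.

The quantity which controls the method is the cross-variance between the systematics and the fit. Including it with a sufficient weight restores the coverage, up to an error independent of the number of data and of systematics, at a worst-case cost of the smallest possible order. It remains to find the best dependence on the number of parameters, and to extend the guarantee to nonlinear theories.

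\end{document}
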